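\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lin}{Lin}

\title{On the Matrix--Vector Complexity of Subspace Optimization\\ for Non-Convex Generalized Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Subspace optimization is usually applied to objectives $f(x)=w\sum_i\varphi((Ax+b)_i)+r(x)$, for which minimization over an explored subspace needs no new products with $A$. We ask whether this structure lowers the worst-case number of products when the loss $\varphi$ is non-convex. We allow arbitrary randomized methods that know everything except $A$ and have unlimited computing power. We prove that finding an $\varepsilon$-stationary point takes $\Omega(L\Delta/\varepsilon^2)$ products, which matches gradient descent. Here $L$ is the smoothness bound given by the spectral norm of $A$, and $\Delta$ is the initial residual. The result holds for $\varphi(t)=t^2+\nu\sin^2t$ with any $\nu>1$ and $r=0$. With a ridge term, it holds for every non-constant loss whose derivative is Lipschitz and integrable. For $\gamma$-quasar-convex objectives with the first loss and $\gamma\le1/2$, we show that the Sequential Subspace Optimization method is optimal up to a logarithmic factor. If a convex penalty is allowed, the same holds for the restarted conjugate gradient method under quadratic growth. These two results require the relevant condition number to be at least polylogarithmic in $1/\gamma$. All hard instances have polynomial size, and the constants depend on the loss.
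\end{abstract}

\section*{Introduction}

Subspace optimization methods replace the choice of a step size by exact minimization over a few directions. They go back to Nemirovski's Conjugate Gradient (CG) method \cite{NY} and include the Sequential Subspace Optimization (SESOP) method \cite{NZ}. They are practical mainly when the objective is a simple loss composed with a large matrix $A$. The images of the search directions can then be stored, so the auxiliary problems never touch $A$. The real cost is the number of products with $A$ and $A^\top$ \cite{NZ,NGGD}.

Kuruzov and Stonyakin \cite{KS} use this cost measure in their study of SESOP and CG for $\gamma$-quasar-convex problems with an inexact gradient. Their test loss is $t^2+3\sin^2t$, and an iteration costs two products regardless of the effort spent on the subproblem. They also ask whether the factor $1/\gamma$ in their rate is necessary. The later work \cite{KDG} examines which directions such methods should keep. We study the limits of the cost model itself.

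This model is much stronger than a gradient oracle. A method knows the loss, can minimize globally over everything it has explored, and can apply $A^\top$ to any vector. In fact, standard non-convex hard functions become trivial in it. The chains of \cite{CDHS2,HSS} have the form $h(U^\top x)$ with an unknown orthogonal matrix $U$. The function $h$ is a sum of functions of single coordinates and of consecutive differences, and it is minimized at the all-ones vector $\mathbf 1$. The data matrix therefore contains $U^\top$, and one product with its transpose returns the minimizer $U\mathbf 1$. The bound $\Omega(L\Delta/\varepsilon^2)$ for stationary points \cite{CDHS1}, the bound $\Omega(\gamma^{-1}\sqrt{LR^2/\varepsilon})$ for deterministic quasar-convex minimization \cite{HSS}, and recent bounds under higher-order smoothness \cite{Zhang} are all black-box statements. They leave open whether a known loss makes non-convex problems easier.

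Lower bounds for matrix--vector methods are known in linear algebra and convex quadratic minimization \cite{Nem92,SER,BHSW,CEMMU} and for matrix games \cite{KoSh}. For non-linear estimation, \cite{CMW} bounds the error of first-order methods with row-wise non-linearities after a fixed number of iterations, in a high-dimensional limit. We are not aware of an earlier bound that captures the cost of a known non-convex loss for arbitrary matrix--vector methods.

Several of our ingredients are known. The two chains are modelled on \cite{CDHS1} and on \cite{CDHS2,HSS}. That averages of random cosines approximate a Gaussian kernel is the idea of \cite{RR}. Our distribution with a hidden frequency is a high-noise form of continuous learning with errors \cite{BRST}, whose computational hardness was applied to periodic neurons in \cite{SZB}. Restricting a likelihood ratio to queries of small overlap with the secret follows \cite{SER}. The main new step is Lemma~\ref{lem:hide}, an unconditional bound on this ratio that is uniform over adaptive products from both sides.

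We obtain two main results.

\textbf{1. Gradient descent uses an optimal number of products on non-convex generalized linear models.} Theorem~\ref{thm:stat} gives the bound $\Omega(L\Delta/\varepsilon^2)$ for all randomized matrix--vector methods. It applies to the loss $t^2+\nu\sin^2t$ for every $\nu>1$, which is exactly the range where this loss is non-convex. With a ridge term, it also applies to every non-constant loss with a Lipschitz and integrable derivative. The sigmoid, Tukey, Welsch and Geman--McClure losses are examples.

\textbf{2. SESOP and restarted CG are optimal up to logarithms in their own cost model.} For $\gamma\le1/2$ and the loss $t^2+\nu\sin^2t$, Theorem~\ref{thm:quasar} shows that the rate $\gamma^{-1}\sqrt{LR^2/\varepsilon}$ can be improved by at most a logarithmic factor. With an additional convex penalty, it shows the same for $\gamma^{-1}\sqrt{L/\mu}$ under quadratic growth. We assume that $LR^2/\varepsilon$, respectively $L/\mu$, is at least polylogarithmic in $1/\gamma$. Thus free subproblems of any dimension do not remove the factor $1/\gamma$.

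\section{Problem Statement}

We consider the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^n} f(x),\qquad f(x)=w\sum_{i=1}^m\varphi\big((Ax+b)_i\big)+r(x),
\end{equation}
where $A\in\R^{m\times n}$, $b\in\R^m$ and $w>0$. The derivative $\varphi'$ is $L_\varphi$-Lipschitz, and $r$ is convex with an $L_r$-Lipschitz gradient. Vector norms are Euclidean, $\|A\|$ is the spectral norm, and $\Pi_S$ is the orthogonal projection onto a subspace $S$. An instance has \emph{smoothness bound} $L$ if
\[
wL_\varphi\|A\|^2+L_r\le L .
\]
In this case $\nabla f$ is $L$-Lipschitz. We write $f^*=\inf f$.

\begin{definition}
A \emph{matrix--vector method with $T$ products} is given $m,n,\varphi,w,b,r$ and the parameters of the problem class. It makes $T$ adaptive queries and returns a point $\widehat x$. Each query is either \emph{right}, $x\mapsto Ax$, or \emph{left}, $u\mapsto A^\top u$. The queries and the output are arbitrary measurable functions of the input, the earlier answers and a random seed. Arithmetic is exact.
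\end{definition}

In the proofs we count $\widehat x$ as right query number $T+1$, which is not answered. The second main result concerns the following classes.

\begin{definition}
Let $x^*$ be a minimizer of $f$. The function $f$ is \emph{$\gamma$-quasar-convex} with respect to $x^*$ if $\ip{\nabla f(x)}{x-x^*}\ge\gamma(f(x)-f^*)$ for all $x$. It has \emph{quadratic growth} with constant $\mu$ if $f(x)-f^*\ge\frac\mu2\|x-x^*\|^2$ for all $x$.
\end{definition}

We use two families of losses. A loss is \emph{saturating} if it is not constant and $\varphi'$ is Lipschitz and integrable on $\R$. The second family is
\[
\varphi_\nu(t)=t^2+\nu\sin^2t,\qquad \nu>1 .
\]
It contains the test loss $\varphi_3$ of \cite{KS}. The matrix in that test is invertible, so minimization reduces to a linear system. Our hard instances have $m>n$.

Replacing $f(x)$ by $\alpha f(x/\rho)$ preserves the form \eqref{eq:problem}, the loss, $\gamma$ and the number of products. It multiplies $L$ and $\mu$ by $\alpha/\rho^2$, gradients by $\alpha/\rho$, residuals by $\alpha$ and distances by $\rho$. Hence only the ratios $L\Delta/\varepsilon^2$, $LR^2/\varepsilon$ and $L/\mu$ matter in the respective statements.

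\section{Subspace Optimization Methods}\label{sec:methods}

A gradient costs two products. So does a Hessian--vector product once $Ax$ is known. If the images under $A$ of a point and of some directions are known, then global minimization over the corresponding affine subspace is free. Algorithm~\ref{alg:full} uses this to keep all past gradients.

\begin{algorithm}[ht]
\caption{Subspace optimization with stored products}\label{alg:full}
\begin{algorithmic}[1]
\REQUIRE problem \eqref{eq:problem}, number of iterations $I$.
\STATE $x_0=0$
\FOR{$k=0,\dots,I-1$}
\STATE Compute $g_k=\nabla f(x_k)$ by one left product, and store $Ag_k$ by one right product.
\STATE Find a minimizer $x_{k+1}$ of $f$ over $\Lin(g_0,\dots,g_k)$ from the stored vectors.
\ENDFOR
\RETURN $x_0,\dots,x_I$
\end{algorithmic}
\end{algorithm}

The same storage lets gradient descent, SESOP and CG run at two products per iteration \cite[Appendix B]{KS}. Suppose that $f(0)-f^*\le\Delta$ and $\|x^*\|\le R$, and that the subproblems have solutions. The known rates then give the following numbers of products.
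\begin{itemize}
\item Gradient descent finds $\|\nabla f\|\le\varepsilon$ with $O(L\Delta/\varepsilon^2)$ products. For convex $f$, $O(\sqrt{L\Delta}/\varepsilon)$ products suffice \cite{KF}.
\item For $\gamma$-quasar-convex $f$, SESOP finds $f-f^*\le\varepsilon$ with $O(\gamma^{-1}\sqrt{LR^2/\varepsilon})$ products \cite{GGK}.
\item If $f$ also has quadratic growth, restarted CG needs $O(\gamma^{-1}\sqrt{L/\mu}\log(\Delta/\varepsilon))$ products \cite{GGK,KS}.
\end{itemize}

Free subproblems do help when the spectrum of $A$ decays. The next elementary estimate shows this, and it explains why a hard instance needs many large singular values.

\begin{proposition}\label{prop:upper}
Let $r=0$, and suppose that the minimizers in Algorithm~\ref{alg:full} exist. If $\|g_k\|>\varepsilon$ for $k=0,\dots,I-1$, then
\[
I^2\varepsilon^2\le2wL_\varphi\Delta\sum_{k=1}^I\lambda_k(A^\top A),
\]
where $\lambda_1\ge\lambda_2\ge\dots$ denote the eigenvalues.
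\end{proposition}

\begin{proof}
The vectors $e_k=g_k/\|g_k\|$ are orthonormal, so $\sum_k\|Ae_k\|^2\le\sum_{k=1}^I\lambda_k(A^\top A)$. Minimization along $g_k$ alone decreases $f$ by at least $\varepsilon^2/(2wL_\varphi\|Ae_k\|^2)$. Sum these decreases and apply the Cauchy--Schwarz inequality.
\end{proof}

\section{Complexity of Finding Stationary Points}

We first build a single well whose position is hidden from matrix--vector methods. Then we express wells through a prescribed loss and join them into a chain.

\subsection{Hidden Wells}

A \emph{sample of size $s$} in $\R^p$ is a pair $(Z,\theta)$ with $Z\in\R^{s\times p}$ and $\theta\in[0,2\pi)^s$. Under the \emph{null law}, the entries of $Z$ are standard Gaussian, the phases $\theta_i$ are uniform, and all are independent. The \emph{planted law with frequency $z\in\R^p$} has the density
\[
\Lambda_z(Z,\theta)=\prod_{i=1}^s\Big(1+\tfrac13\cos\big((Zz)_i-\theta_i\big)\Big)
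\]
with respect to the null law. Integrating over $\theta$ shows that $Z$ is still a standard Gaussian matrix. Define
\[
W(u)=-\frac6s\sum_{i=1}^s\cos\big((Zu)_i-\theta_i\big),\qquad G(y)=e^{-\|y\|^2/2}.
\]
Under the planted law $\E W(u)=-G(u-z)$, so $W$ is a well centred at $z$. We always have $|W|\le6$. If $\|Z\|\le3\sqrt s$, then also $\|\nabla W\|\le18$.

\begin{lemma}\label{lem:shape}
There is an absolute constant $C_1$ with the following property. Let $0<\eta\le1\le M$ and $s\ge C_1\eta^{-2}p\log(2M/\eta)$. Under the planted law, with probability at least $1-2e^{-p}$,
\[
\|Z\|\le3\sqrt s\quad\text{and}\quad\|\nabla W(u)+\nabla G(u-z)\|\le\eta\ \text{ whenever }\|u-z\|\le M .
\]
If also $s\ge C_1p\log s$, then with probability at least $1-3e^{-p}$ we have in addition $\nabla^2W(u)\succeq\frac12I$ for $\|u-z\|\le\frac12$.
\end{lemma}

The proof is a standard net argument and is given in Appendix~\ref{app:shape}. The next lemma shows that the planted law stays comparable to the null law until the right queries come close to $z$. Left queries are not restricted.

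\begin{lemma}\label{lem:hide}
Let $\xi$ be a random element. Given $\xi$, let $(Z_j,\theta_j)$, $j=1,\dots,k$, be independent planted samples of size $s$ with frequencies $z_j(\xi)$. Write $\Pr$ for this law, and $\Pr_0$ for the law in which the samples are null, independent of each other and independent of $\xi$.

A procedure knows $\xi$ and the phases and runs for $t$ adaptive rounds. In each round it makes at most one product with each $Z_j$ or its transpose. Let $X_j$ be the span of its right queries to $Z_j$. Let $\zeta\ge8$, and let $\mathcal E$ be an event determined by $\xi$, the phases and the answers, on which $\dist(z_j,X_j)\ge\zeta$ for all $j$. Then
\[
\Pr(\mathcal E)\le\Gamma^k\,{\Pr}_0(\mathcal E),\qquad
\Gamma=\exp\big(se^{-\zeta^2/4}\big)(1+\zeta^2)^{t/2}.
\]
\end{lemma}

\begin{proof}
{\it Step 1 (conditioning).} Let $\mathcal H$ be generated by $\xi$, the phases and the answers. Let $V_j$ be the span of the left queries to $Z_j$. Under $\Pr_0$, each round makes linear measurements of a Gaussian vector, and these measurements are determined by the past. By induction on the rounds, the matrices are independent given $\mathcal H$, and $Z_j$ is distributed as a known matrix plus $(I-\Pi_{V_j})Z'(I-\Pi_{X_j})$ with $Z'$ standard Gaussian. Therefore
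\[
\Pr(\mathcal E)=\E_0\Big[\mathbf 1_{\mathcal E}\prod_j\E_0[\Lambda_{z_j}\mid\mathcal H]\Big].
\]
It suffices to bound each factor by $\Gamma$ on $\mathcal E$, and we drop the index $j$. Given $\mathcal H$, the vector $Zz$ is Gaussian with covariance $\dist(z,X)^2(I-\Pi_V)$.

{\it Step 2 (Fourier expansion).} We have
\[
\Lambda_z=\sum_{h\in\{-1,0,1\}^s}6^{-\|h\|^2}e^{\mathrm i\ip{h}{Zz-\theta}} .
\]
Taking absolute values of the characteristic functions removes the conditional mean of $Zz$. Let $g\sim\mathcal N(0,\Pi_V)$, so that $e^{\zeta^2\|\Pi_Vh\|^2/2}=\E e^{\zeta\ip gh}$. On $\mathcal E$ we obtain
\begin{equation}\label{eq:fourier}
\E_0[\Lambda_z\mid\mathcal H]\le\sum_h6^{-\|h\|^2}e^{-\zeta^2\|(I-\Pi_V)h\|^2/2}
=\E_g\prod_{i=1}^s\Big(1+\tfrac13e^{-\zeta^2/2}\cosh(\zeta g_i)\Big).
\end{equation}

{\it Step 3 (a scalar inequality).} Put $\beta=\zeta^2/(1+\zeta^2)\ge\frac12$. We claim that for all real $y$,
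\begin{equation}\label{eq:scalar}
1+\tfrac13e^{-\zeta^2/2}\cosh(\zeta y)\le\big(1+e^{-\zeta^2/4}\big)e^{\beta y^2/2}.
\end{equation}
For $|y|\le2$ this follows from $2\zeta-\zeta^2/2\le-\zeta^2/4$. For $|y|\ge2$, use $\zeta|y|-\zeta^2/2\le\beta y^2/2+\frac12$ and $1\le e^{-1}e^{\beta y^2/2}$. The left side of \eqref{eq:scalar} is then at most $(e^{-1}+\frac13e^{1/2})e^{\beta y^2/2}\le e^{\beta y^2/2}$.

Finally, $\dim V\le t$ gives $\E e^{\beta\|g\|^2/2}\le(1-\beta)^{-t/2}=(1+\zeta^2)^{t/2}$. Substituting \eqref{eq:scalar} into \eqref{eq:fourier} gives the bound $\Gamma$.
\end{proof}

Null probabilities will be estimated as follows. If $v$ is uniform on the unit sphere of $\R^d$ and $S$ is a fixed subspace of dimension at most $k$, then
\begin{equation}\label{eq:sphere}
\Pr(\|\Pi_Sv\|\ge\rho)\le2^{k/2}e^{-d\rho^2/4}.
\end{equation}
Indeed, write a standard Gaussian vector as $g=\|g\|v$. Jensen's inequality gives $\E e^{d\|\Pi_Sv\|^2/4}\le\E e^{\|\Pi_Sg\|^2/4}\le2^{k/2}$.

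\subsection{Wells with a Prescribed Loss}

The following two lemmas are proved in Appendix~\ref{app:loss}.

\begin{lemma}\label{lem:sat}
For every saturating loss $\varphi$ there is $B\ge1$ with the following property. For all $\eta_1,M_1>0$ there is a finite sum $\psi(t)=\alpha\sum_k\varphi(\omega_kt+\beta_k)$ with $\alpha>0$ such that $|\psi'|\le B$ on $\R$ and $|\psi'(t)-\sin t|\le\eta_1$ for $|t|\le M_1$.
\end{lemma}

\begin{lemma}\label{lem:nu}
Let $\nu>1$ and $0<\sigma\le1$. Let $W_1,\dots,W_N$ be wells given by samples of a common size $s$ with $\|Z_j\|\le3\sqrt s$. Consider
\[
f_0(x)=\sigma\sum_{j=1}^NW_j(U_jx)+\tfrac12\|Hx-c_0\|^2,\qquad\sum_jU_j^\top U_j\preceq2I,\quad\|H\|\le2 .
\]
For every integer $J\ge1$ there is a convex function $K\ge0$ with these properties.
\begin{itemize}
\item[(i)] Up to an additive constant, $f_0+K$ has the form \eqref{eq:problem} with loss $\varphi_\nu$, $r=0$ and smoothness bound $L_0-1$, where $L_0\ge1$ depends only on $\nu$.
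\item[(ii)] The matrix $A$ is a stack of $2J+1$ multiples of each $Z_jU_j$ and four multiples of $H$. The multipliers and $w$ depend only on $\nu,\sigma,s,J$. The vector $b$ depends only on these, the phases and $c_0$.
\item[(iii)] For $\|x\|\le\rho$, the values $K(x)$ and $\|\nabla K(x)\|$ are at most $C(\nu)Ns^2(1+\rho)^4/J$.
\end{itemize}
\end{lemma}

In both constructions below, a right (left) product with $A$ can be computed from one right (left) product with each of the underlying matrices. We let the method see all of these products, which can only help it.

\subsection{The Lower Bound}

\begin{theorem}\label{thm:stat}
Consider one of the following two settings:
\begin{itemize}
\item[(a)] $\varphi$ is a saturating loss, and $r(x)=\frac\lambda2\|x\|^2$ with $\lambda>0$ given as part of the instance;
\item[(b)] $\varphi=\varphi_\nu$ with $\nu>1$, and $r=0$.
\end{itemize}
There are constants $c,C>0$, depending only on $\varphi$, such that the following holds whenever $Q=L\Delta/\varepsilon^2\ge C$. For every matrix--vector method with $T\le cQ$ products, there is an instance of \eqref{eq:problem} with smoothness bound $L$ and $f(0)-f^*\le\Delta$ on which
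\[
\Pr\big(\|\nabla f(\widehat x)\|>\varepsilon\big)\ge\tfrac34 .
\]
The instance has $n=O(Q^2)$ variables. The number of rows is $O(Q^2)$ in setting (a) and polynomial in $Q$ in setting (b).
\end{theorem}

\begin{proof}
{\it Step 1 (the instance).} Take $B$ from Lemma~\ref{lem:sat} in setting (a), and $B=1$ in setting (b). For $D\ge16$ and an integer $N\ge2$ put
\[
\lambda=\frac1{25D^3},\quad\eta=\frac1{100D^2},\quad M=\frac{80B}\lambda,\quad
d=\big\lceil16N\log(2+2D^2)\big\rceil,\quad s=\Big\lceil\frac{8C_1d}{\eta^2}\log\frac{4M}\eta\Big\rceil .
\]
Then $s/d=O(D^4\log(BD))$. Fix $D$, depending only on $B$, so large that
\begin{equation}\label{eq:Dchoice}
se^{-D^2/16}\le d/32 .
\end{equation}

Let $v_1,\dots,v_N$ be independent and uniform on the unit sphere of $\R^d$. Put $z_j=Dv_j$ and $z=(z_1,\dots,z_N)$. For $x=(x_1,\dots,x_N)\in\R^{Nd}$ define
\[
U_1x=x_1/D,\qquad U_jx=(x_{j-1},\,x_j/D)\quad(j\ge2).
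\]
Given $z$, draw independent planted samples $(Z_j,\theta_j)$ of size $s$ with frequencies $U_jz$. Call the instance \emph{regular} if every sample satisfies the first conclusion of Lemma~\ref{lem:shape} with accuracy $\eta/2$ and radius $M$. This has probability at least $1-2Ne^{-d}\ge9/10$. Set
\[
f_0(x)=\sum_{j=1}^NW_j^\psi(U_jx)+\frac\lambda2\|x\|^2,\qquad
W_j^\psi(u)=\frac6s\sum_{i=1}^s\psi\big((Z_ju)_i-\theta_{ji}\big).
\]
In setting (b) we take $\psi=-\cos$, so that $W_j^\psi=W_j$. In setting (a) we take $\psi$ from Lemma~\ref{lem:sat}. On a regular instance $\|\nabla W_j^\psi\|\le18B$ everywhere. Moreover, the bound $|\psi'(t)-\sin t|\le\eta_1+(B+1)|t|/M_1$ gives
\[
\|\nabla W_j^\psi(u)-\nabla W_j(u)\|\le18\Big(\eta_1+\frac{(B+1)(3\|u\|+2\pi)}{M_1}\Big).
\]
Choose $\eta_1$ and $M_1$, independently of $N$, so that this is at most $\eta/2$ for $\|u\|\le M$.

{\it Step 2 (a stationary point reveals the last block).} Suppose that the instance is regular and $\|\nabla f_0(x)\|\le\eta$. Put $y_j=x_j-z_j$ and $y_0=0$. Each block enters at most two wells, so $\lambda\|x_j\|\le\eta+36B\le37B$. Hence $\|U_jx\|\le M$ and $\|U_jx-U_jz\|\le M$ for all $j$.

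It follows that each block of $\nabla f_0(x)$ is within $2\eta$ of the same block of the gradient of
\[
F(x)=-\sum_{j=1}^NG(y_{j-1})\,G(y_j/D)+\frac\lambda2\|x\|^2 .
\]
Thus $\|\nabla_jF(x)\|\le3\eta=0.03/D^2$ for every $j$.

Suppose that $\|y_{j-1}\|\le1<\|y_j\|$ for some $j$. Both wells that contain $x_j$ contribute non-negative multiples of $y_j$ to $\nabla_jF$. Therefore
\[
\Big\langle\nabla_jF(x),\frac{y_j}{\|y_j\|}\Big\rangle\ge\frac{e^{-1/2}G(y_j/D)}{D^2}+\lambda(\|y_j\|-D).
\]
If $\|y_j\|\le2D$, the right side is at least $e^{-5/2}/D^2-\lambda D>0.04/D^2$. Otherwise it is at least $\lambda D=0.04/D^2$. Both cases contradict the bound $0.03/D^2$. By induction on $j$,
\begin{equation}\label{eq:reveal}
\|\nabla f_0(x)\|\le\eta\quad\Longrightarrow\quad\|x_N-z_N\|\le1 .
\end{equation}

{\it Step 3 (one block per product).} Let $T\le N-2$. Let $S_j(t)$ be the span of the $j$-th blocks of the right queries among the first $t$ queries, for $t\le T+1$. Let $T_j\ge1$ be the first $t$ with $\dist(v_j,S_j(t))<\frac12$, and put $T_j=\infty$ if there is none. For $j\ge2$ and $0\le t\le T$ define
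\[
\mathcal E_{j,t}=\{T_j=t+1\le T_{j-1}\}.
\]
We apply Lemma~\ref{lem:hide} to the samples $j$ and $j+1$, or to the sample $N$ alone if $j=N$. The element $\xi$ consists of the seed, all $v_i$ and all other samples. The event $\mathcal E_{j,t}$ is determined after $t$ answers, because these answers determine query $t+1$.

The first $t$ rounds make right queries to $Z_j$ only within $S_{j-1}(t)\times\R^d$, and the frequency of this sample is $(Dv_{j-1},v_j)$. On $\mathcal E_{j,t}$ its distance from the span of these queries is at least $D/2$. The same holds for the sample $j+1$, whose frequency is $(Dv_j,v_{j+1})$. So we may take $\zeta=D/2$.

Under $\Pr_0$, nothing that the method sees depends on $v_j$. On $\mathcal E_{j,t}$ we have $\|\Pi_{S_j(t+1)}v_j\|^2>3/4$. By \eqref{eq:sphere}, \eqref{eq:Dchoice} and the choice of $d$,
\[
\Pr(\mathcal E_{j,t})\le e^{d/16}(1+D^2)^N\cdot2^{N/2}e^{-3d/16}\le e^{-d/16}.
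\]
The union of these events has probability at most $N^2e^{-d/16}\le1/10$. Outside it, $T_j\ge j$ for all $j$ by induction. In particular $T_N>T+1$, so
\begin{equation}\label{eq:far}
\|\widehat x_N-z_N\|\ge D/2>1 .
\end{equation}

{\it Step 4 (the class of the instance).} Let the instance be regular. In setting (a) put $f=f_0$. This has the form \eqref{eq:problem} with $w=6\alpha/s$. Since $\sum_jU_j^\top U_j\preceq2I$, its smoothness bound is $108\alpha L_\varphi\sum_k\omega_k^2+\lambda$, which does not depend on $N$.

In setting (b) put $f=f_0+K$, using Lemma~\ref{lem:nu} with $\sigma=1$ and $H=\sqrt\lambda I$. Choose $J$, polynomial in $N$, so that $K(0)\le1$ and $\|\nabla K\|\le\eta/2$ on the ball $\|x\|\le37\sqrt N/\lambda$. Convexity of $K$ gives
\[
\ip{\nabla f(x)}x\ge\lambda\|x\|^2-(36\sqrt N+\eta/2)\|x\| .
\]
So every $x$ with $\|\nabla f(x)\|\le\eta/2$ lies in this ball and satisfies $\|\nabla f_0(x)\|\le\eta$.

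In both settings,
\[
f(0)-f(x)\le1+\sum_j\Big(36B\|x_j\|-\frac\lambda2\|x_j\|^2\Big)\le1+\frac{648B^2}\lambda N .
\]
By \eqref{eq:reveal} and \eqref{eq:far}, the probability that the instance is regular and $\|\nabla f(\widehat x)\|\le\eta/2$ is at most $1/10$. Hence there is a regular instance on which the method reaches this accuracy with probability at most $1/9$.

The smoothness bound and the accuracy $\eta/2$ are constants, and the initial residual is $O(N)$. Taking $N$ to be a small constant multiple of $Q$ and rescaling completes the proof.
\end{proof}

\begin{remark}
For $0\le\nu\le1$ the loss $t^2+\nu\sin^2t$ is convex, and $O(\sqrt{L\Delta}/\varepsilon)$ products suffice. For every $\nu>1$ the complexity is $\Theta(L\Delta/\varepsilon^2)$, as for general smooth non-convex functions.
\end{remark}

\begin{remark}
Setting (a) needs a regularizer. A saturating loss has $\varphi'(t)\to0$ as $|t|\to\infty$, so with $r=0$ the gradient tends to zero along almost every ray. In both settings the instance, including $w$, depends on $\varepsilon$. The theorem therefore does not conflict with faster rates whose constants involve higher derivatives of $f$.
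\end{remark}

\section{Complexity of Quasar-Convex Minimization}

A quasar-convex function must decrease towards its minimizer along every ray. To achieve this we place one well in each block and connect the blocks by a convex quadratic with hidden rotations.

\begin{theorem}\label{thm:quasar}
Let $\nu>1$. There are constants $c,C>0$, depending only on $\nu$, such that the following holds for all $\gamma\in(0,\frac12]$.
\begin{itemize}
\item[(a)] Let $Q=LR^2/\varepsilon\ge C\log(2/\gamma)$. For every matrix--vector method with
\[
T\le\frac c\gamma\sqrt{\frac Q{\log(Q/\gamma)}}
\]
products, there is a $\gamma$-quasar-convex instance with loss $\varphi_\nu$, $r=0$, smoothness bound $L$ and $\|x^*\|\le R$, on which $f(\widehat x)-f^*>\varepsilon$ with probability at least $3/4$.
\item[(b)] Let $\kappa=L/\mu\ge C\log^2(2/\gamma)$. For every matrix--vector method with
\[
T\le\frac{c\sqrt\kappa}{\gamma\log(\kappa/\gamma)}
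\]
products, there is a $\gamma$-quasar-convex instance with loss $\varphi_\nu$, smoothness bound $L$ and quadratic growth constant $\mu$, on which $f(\widehat x)-f^*>(f(0)-f^*)/\kappa$ with probability at least $3/4$. Its regularizer is a positive multiple of $\sum_i(|x_i|-\tau)_+^2$ for some $\tau>0$.
\end{itemize}
The dimensions are polynomial in $Q/\gamma$ and $\kappa/\gamma$, respectively.
\end{theorem}

\begin{proof}
{\it Step 1 (the instance).} Let $0<\sigma\le1$, and let $4\le N\le P$ be integers, with $P$ larger than a suitable absolute constant. They are chosen in Step 5. Put
\[
d=P^5,\quad s=P^{12},\quad\eta=P^{-3},\quad D=15\sqrt{\log P},\quad\varrho=D\sqrt{32\log P},\quad\tau=\varrho/\sqrt d .
\]
Let $v_1=\mathbf 1/\sqrt d$ and $v_j=O_jv_{j-1}$, where $O_2,\dots,O_N$ are independent Haar orthogonal $d\times d$ matrices. Put $z_j=Dv_j$. Given these, draw independent planted samples of size $s$ in $\R^d$ with frequencies $z_j$. Define
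\[
f(x)=\Psi(x)+\sigma\sum_{j=1}^NW_j(x_j),\qquad\Psi=q+K+r,
\]
\[
q(x)=\tfrac12\|x_1-z_1\|^2+\tfrac12\sum_{j=2}^N\|x_j-O_jx_{j-1}\|^2 .
\]
In part (a), $r=0$. In part (b), $r(x)=\frac\sigma2\sum_j\dist(x_j,[-\tau,\tau]^d)^2$. The term $K$ comes from Lemma~\ref{lem:nu}. The function $\Psi$ is convex, and $\Psi\ge q+r$.

Call the instance \emph{regular} if two conditions hold. First, every sample satisfies both conclusions of Lemma~\ref{lem:shape} with accuracy $\eta$ and radius $1/\eta$. Second, all $z_j$ lie in $[-\tau,\tau]^d$. By Lemma~\ref{lem:shape} and \eqref{eq:sphere}, the failure probability is at most $3Ne^{-d}+\sqrt2NdP^{-8}\le1/10$.

In Steps 2 and 3 the instance is regular. Up to an additive constant, $f$ then has the form \eqref{eq:problem} with smoothness bound $L_0$. We choose $J$, polynomial in $P/\sigma$, so that $K(0)\le1$, and $K\le\eta^2$ and $\|\nabla K\|\le\sigma\eta$ on the ball $\|x-z\|\le1$.

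Write $y_j=x_j-z_j$, $m_j=\|y_j\|$ and $m_0=0$. Since $\|\nabla W_j\|\le18$ and $\|\nabla G\|\le1$, for all $x$ we have
\begin{equation}\label{eq:graderr}
\|\nabla W_j(x_j)-G(y_j)y_j\|\le19\eta(1+m_j).
\end{equation}
The $O_j$ are isometries, so
\begin{equation}\label{eq:qlower}
q(x)\ge\tfrac12\sum_{j=1}^N(m_j-m_{j-1})^2,\qquad\bar m^2\le2Nq(x),\quad\text{where }\bar m=\max_jm_j .
\end{equation}

{\it Step 2 (the minimizer and the residual).} On the convex set $\mathcal B=\{x:\bar m\le\frac12\}$, the function $f$ is $\frac\sigma2$-strongly convex. Also $\|\nabla f(z)\|\le2\sigma\eta\sqrt N$. Hence the minimizer $x^*$ of $f$ on $\mathcal B$ satisfies
\[
\|x^*-z\|\le h:=4\eta\sqrt N<\tfrac12,
\]
and so $\nabla f(x^*)=0$. Moreover, $\Psi(z)\le\eta^2$ and $\Psi(x^*)\le2h^2+h^2/2+\eta^2\le3h^2$.

Let $x\notin\mathcal B$. Then $1<2\bar m$, so $19\eta(1+m_j)m_j\le57\eta\bar m^2$. All error terms below are bounded by
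\begin{equation}\label{eq:err}
57N\eta\bar m^2+18Nh+3h^2\le540\,\eta N^{3/2}\bar m^2\le1080\,\eta N^{5/2}q(x)\le\tfrac14q(x).
\end{equation}
Integrating \eqref{eq:graderr} from $z_j$ to $x_j$ and using \eqref{eq:err}, we obtain
\begin{equation}\label{eq:value}
f(x)-f(x^*)\ge f(x)-f(z)\ge\tfrac12\Psi(x)+\sigma\sum_{j=1}^N\big(1-G(y_j)\big)\qquad(x\notin\mathcal B).
\end{equation}
In particular, $x^*$ is the global minimizer. Since $|W_j|\le6$, for all $x$ we also have
\begin{equation}\label{eq:upper}
f(x)-f^*\le\Psi(x)+12\sigma N .
\end{equation}

{\it Step 3 (quasar-convexity and growth).} On $\mathcal B$, quasar-convexity follows from convexity. For $x\notin\mathcal B$, convexity of $\Psi$ together with \eqref{eq:graderr} and \eqref{eq:err} gives
\begin{align*}
\ip{\nabla f(x)}{x-x^*}&\ge\Psi(x)-\Psi(x^*)+\sigma\sum_j\big(m_j^2G(y_j)-57\eta\bar m^2-18h\big)\\
&\ge\tfrac12\Psi(x)+\Big[\tfrac14q(x)+\sigma\sum_jm_j^2G(y_j)\Big].
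\end{align*}
Let $j_1$ be the first index with $m_{j_1}>\frac12$, and let $j_0\ge0$ be the last earlier index with $m_{j_0}<\frac14$. The $k=j_1-j_0-1$ indices between them have $m_j\in[\frac14,\frac12]$. By \eqref{eq:qlower} and the Cauchy--Schwarz inequality, the bracket is at least
\[
\frac1{128(k+1)}+\frac{\sigma k}{19}\ge\frac{\sqrt\sigma}{128}.
\]
Comparing with \eqref{eq:upper}, we see that $f$ is $\gamma$-quasar-convex whenever
\begin{equation}\label{eq:gamma}
\gamma\le\min\Big\{\frac12,\ \frac1{1536N\sqrt\sigma}\Big\}.
\end{equation}

In part (b), $f$ also has quadratic growth with constant $\mu_0=\sigma/(96\varrho^2)$. On $\mathcal B$ this follows from strong convexity. Outside $\mathcal B$ we use \eqref{eq:value} block by block. If $m_j\le4\varrho$, then $1-G(y_j)\ge\frac13\min\{1,m_j^2\}\ge m_j^2/(48\varrho^2)$. If $m_j>4\varrho$, then $x_j$ is at distance at least $m_j-2\varrho\ge m_j/2$ from the cube, and it contributes at least $\sigma m_j^2/16$ to $r/2$. Hence
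\[
f(x)-f^*\ge\frac{\sigma\|x-z\|^2}{48\varrho^2}\ge\frac{\mu_0}2\|x-x^*\|^2,
\]
where we used $\|x-x^*\|\le2\|x-z\|$.

{\it Step 4 (half of the blocks stay hidden).} Let $T+1\le N/2$. In a right round the method submits $x_1,\dots,x_N$ and sees all $Z_jx_j$ and $O_jx_{j-1}$. In a left round it submits vectors $u_j$ and $p_j$ and sees all $Z_j^\top u_j$ and $O_j^\top p_j$.

For $j\ge2$, let $Y_j(t)$ be the span of the vectors $O_jx_{j-1}$ and $p_j$ from the first $t$ rounds. Put $X_j(t)=O_j^\top Y_j(t)$ and $X_{N+1}(t)=\{0\}$. Let $S_j(t)$ be the span of $Y_j(t)$, of $X_{j+1}(t)$, and of all vectors $x_j$ and $p_j$ submitted in the first $t+1$ rounds. These spaces are known to the method after $t$ answers, and $\dim S_j(t)\le2N$. We show that, with probability at least $9/10$,
\begin{equation}\label{eq:claim}
a_j(t):=\|\Pi_{S_j(t)}v_j\|\le\frac{t+1}N\qquad\text{for all }0\le t\le T\text{ and }j\ge t+2 .
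\end{equation}

Let $t\ge1$ and $j\ge t+2$. If round $t$ is right, then $X_j(t)\subset S_{j-1}(t-1)$. If it is left, then $Y_j(t)\subset S_j(t-1)$. In both cases
\[
\|\Pi_{Y_j(t)}v_j\|=\|\Pi_{X_j(t)}v_{j-1}\|\le\max\{a_{j-1}(t-1),\,a_j(t-1)\}.
\]
For $t=0$ the left side is zero. So if \eqref{eq:claim} fails, then for some $t$ and some $j\ge t+2$ the following event $\mathcal E_{j,t}$ occurs: \eqref{eq:claim} holds at all times before $t$, and
\[
\big\|\Pi_{S_j(t)}(I-\Pi_{Y_j(t)})v_j\big\|>1/N .
\]

Apply Lemma~\ref{lem:hide} to the samples $j,\dots,N$. The element $\xi$ consists of the seed, all $O_i$ and the samples $1,\dots,j-1$. Let $i\ge j$ and $t\ge1$. On $\mathcal E_{j,t}$, the right queries to $Z_i$ in the first $t$ rounds lie in $S_i(t-1)$, and $a_i(t-1)\le\frac12$. For $t=0$ there are no queries. So we may take $\zeta=D/2$, and $Nse^{-D^2/16}\le1$ gives $\Gamma^N\le e(1+D^2)^{P^2}$.

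Under $\Pr_0$, the matrix $O_j$ is independent of the seed, the other rotations and all samples. Condition on these and on the first $t$ answers. This fixes $v_{j-1}$ and $S_j(t)$. By invariance of the Haar measure and induction on the rounds, $O_j$ is then a uniformly random isometry from $X_j(t)^\perp$ to $Y_j(t)^\perp$. Thus $(I-\Pi_{Y_j(t)})v_j$ has norm at most one and a uniformly random direction in $Y_j(t)^\perp$. Since $Y_j(t)\subset S_j(t)$, inequality \eqref{eq:sphere} gives
\[
\Pr(\mathcal E_{j,t})\le e(1+D^2)^{P^2}\,2^N\exp\Big(-\frac{d-N}{4N^2}\Big)\le e^{-P^3/16}.
\]
A union bound over at most $N^2$ pairs proves \eqref{eq:claim}.

When \eqref{eq:claim} holds, $\widehat x_j\in S_j(T)$ gives $\|\widehat x_j-z_j\|\ge D/2$ for all $j\ge T+2$. There are at least $N/2$ such indices. On a regular instance, \eqref{eq:value} then yields
\begin{equation}\label{eq:gap}
f(\widehat x)-f^*>\sigma N/3 .
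\end{equation}
Averaging as in Theorem~\ref{thm:stat}, we find a regular instance on which \eqref{eq:gap} holds with probability at least $8/9$.

{\it Step 5 (parameters).} In both parts take $N=\lfloor1/(1536\gamma\sqrt\sigma)\rfloor$, so that \eqref{eq:gamma} holds.

For (a), take $P=\lceil Q/\gamma\rceil$ and $\sigma=12L_0D^2/Q$. We have $\|x^*\|\le R_0:=2D\sqrt N$ and $L_0R_0^2/(\sigma N/3)=Q$. So \eqref{eq:gap} gives the claim after rescaling.

For (b), take $P=\lceil\kappa/\gamma\rceil$ and $\sigma=96L_0\varrho^2/\kappa$, so that $L_0/\mu_0=\kappa$. By \eqref{eq:upper}, $f(0)-f^*\le D^2+12\sigma N$. This is at most $\kappa\sigma N/3$ for $\kappa\ge72$, and \eqref{eq:gap} again gives the claim.

If $C$ is large, the assumptions on $Q$ and $\kappa$ make $P$ large and $\sigma$ small, and they ensure $4\le N\le P$. If $c$ is small, the stated bounds on $T$ imply $T+1\le N/2$.
\end{proof}

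\begin{remark}
Comparing with Section~\ref{sec:methods}, SESOP is optimal within a factor $O(\sqrt{\log(Q/\gamma)})$. For reducing the residual by the factor $\kappa$, restarted CG is optimal within a factor $O(\log^2(\kappa/\gamma))$. The lower bounds allow exact products, so they also apply when the products are inexact.
\end{remark}

\section*{Conclusion}

We studied non-convex generalized linear models in the cost model that motivates subspace optimization, where only products with the data matrix are counted. For $t^2+\nu\sin^2t$ with $\nu>1$, and for every saturating loss with a ridge term, no method improves on the worst-case rate of gradient descent by more than a constant factor. For quasar-convex problems in the ranges of Theorem~\ref{thm:quasar}, the rates of SESOP and restarted CG are optimal up to logarithms, including their dependence on $\gamma$.

Two questions remain open. One is whether the logarithms in Theorem~\ref{thm:quasar} can be removed. The other concerns decaying spectra. Our hard matrices for $T$ products have at least order $T^2$ large singular values, while Proposition~\ref{prop:upper} shows only that order $T$ are needed. We do not know whether that proposition is tight when $A$ is bounded in the Frobenius norm.

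\begin{thebibliography}{99}\small
\bibitem{BHSW} M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. COLT, 2020.
\bibitem{BRST} J. Bruna, O. Regev, M.\,J. Song, Y. Tang. Continuous LWE. STOC, 2021.
\bibitem{CDHS1} Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program. 184, 2020.
\bibitem{CDHS2} Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points II: first-order methods. Math. Program. 185, 2021.
\bibitem{CMW} M. Celentano, A. Montanari, Y. Wu. The estimation error of general first order methods. COLT, 2020.
\bibitem{CEMMU} C. Chen, E. Epperly, M. Mahoney, R. Meyer, J. Urschel. A new angle on matrix-vector complexity. arXiv:2611.31955, 2026.
\bibitem{GGK} S. Guminov, A. Gasnikov, I. Kuruzov. Accelerated methods for weakly-quasi-convex optimization problems. Comput. Manag. Sci. 20, 2023.
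\bibitem{HSS} O. Hinder, A. Sidford, N. Sohoni. Near-optimal methods for minimizing star-convex functions and beyond. COLT, 2020.
\bibitem{KF} D. Kim, J. Fessler. Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions. J. Optim. Theory Appl. 188, 2021.
\bibitem{KoSh} G. Kornowski, O. Shamir. The oracle complexity of simplex-based matrix games: linear separability and Nash equilibria. COLT, 2025.
\bibitem{KDG} I. Kuruzov, I. Dorofeev, A. Gasnikov. Forgetting matters: when subspace optimization accelerates without the strong convexity parameter. arXiv:2611.00727, 2026.
\bibitem{KS} I. Kuruzov, F. Stonyakin. On some versions of subspace optimization methods with inexact gradient information. arXiv:2407.01051, 2024.
\bibitem{NZ} G. Narkiss, M. Zibulevsky. Sequential subspace optimization method for large-scale unconstrained problems. Technical report, Technion, 2005.
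\bibitem{Nem92} A. Nemirovsky. Information-based complexity of linear operator equations. J. Complexity 8, 1992.
\bibitem{NY} A. Nemirovsky, D. Yudin. Problem Complexity and Method Efficiency in Optimization. Wiley, 1983.
\bibitem{NGGD} Yu. Nesterov, A. Gasnikov, S. Guminov, P. Dvurechensky. Primal-dual accelerated gradient methods with small-dimensional relaxation oracle. Optim. Methods Softw. 36, 2021.
\bibitem{RR} A. Rahimi, B. Recht. Random features for large-scale kernel machines. NIPS, 2007.
\bibitem{SER} M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC, 2018.
\bibitem{SZB} M.\,J. Song, I. Zadik, J. Bruna. On the cryptographic hardness of learning single periodic neurons. NeurIPS, 2021.
\bibitem{Ver} R. Vershynin. High-Dimensional Probability. Cambridge University Press, 2018.
\bibitem{Zhang} H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, Z. Lin. Matching lower bounds for randomized first-order methods in Hessian-Lipschitz nonconvex optimization. arXiv:2610.00245, 2026.
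\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{lem:shape}}\label{app:shape}

We use the Gaussian matrix norm bound, the Hoeffding and Bernstein inequalities, and volume bounds for nets, all as in \cite{Ver}. Here $c'>0$ is an absolute constant.

The pairs $(a_i,\theta_i)$, where $a_i$ is the $i$-th row of $Z$, are independent. Integrating first over $\theta_i$ gives
\[
\E\cos(\ip{a_i}u-\theta_i)=\tfrac16\E\cos\ip{a_i}{u-z}=\tfrac16G(u-z).
\]
Since $Z$ is standard Gaussian and $s\ge2p$, the bound $\|Z\|\le3\sqrt s$ fails with probability at most $e^{-s/2}\le e^{-p}$.

{\bf Gradient.} Fix $u$ and a unit vector $e$. Then $\ip{\nabla W(u)}e$ is an average of independent terms bounded in absolute value by $6|\ip{a_i}e|$. It deviates from its mean by more than $\eta/4$ with probability at most $2e^{-c's\eta^2}$.

Take a $\frac12$-net of the sphere with at most $5^p$ points, and an $(\eta/110)$-net of the ball $\|u-z\|\le M$ with at most $(330M/\eta)^p$ points. For large $C_1$, a union bound shows that the gradient error is at most $\eta/2$ on the second net, except with probability $e^{-p}$. When $\|Z\|\le3\sqrt s$, the error is a $55$-Lipschitz function of $u$. Hence it is at most $\eta$ on the whole ball.

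{\bf Hessian.} For $\|y\|\le\frac12$ we have $-\nabla^2G(y)=G(y)(I-yy^\top)\succeq\frac34e^{-1/8}I\succeq0.66I$. The quantity $\ip{\nabla^2W(u)e}e$ is an average of independent terms bounded in absolute value by $6\ip{a_i}e^2$. It deviates from its mean by more than $1/20$ with probability at most $2e^{-c's}$.

Take a $\frac14$-net of the sphere with at most $9^p$ points, and a net of the ball $\|u-z\|\le\frac12$ with spacing $1/(3240\sqrt s)$. If $s\ge C_1p\log s$, then $\nabla^2W\succeq0.56I$ on the latter net, except with probability $e^{-p}$. When $\|Z\|\le3\sqrt s$, the Hessian is Lipschitz with constant $6\|Z\|^3/s\le162\sqrt s$. So $\nabla^2W\succeq0.51I$ on the whole ball.

\section{Proofs of Lemmas \ref{lem:sat} and \ref{lem:nu}}\label{app:loss}

{\bf Saturating losses.} The Fourier transform of $\varphi'$ is continuous and not identically zero. Hence there is $\omega>0$ such that $\int\varphi'(u)e^{\mathrm i\omega u}du=\rho e^{\mathrm i\vartheta}$ with $\rho>0$. For $S>0$ define
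\[
\psi_S(t)=\frac\omega{2\rho}\int_{-S}^S\big(1+\sin(\vartheta-\omega\beta)\big)\big[\varphi(t/\omega+\beta)+\varphi(-t/\omega+\beta)\big]\,d\beta .
\]
The weight is non-negative, and $|\psi_S'|\le2\|\varphi'\|_{L^1}/\rho$ for all $S$. As $S\to\infty$,
\[
\int_{-S}^S\big(1+\sin(\vartheta-\omega\beta)\big)\varphi'(u+\beta)\,d\beta\longrightarrow\int\varphi'+\rho\sin\omega u
\]
uniformly for $u$ in compact sets. The constant cancels in $\psi_S'$, so $\psi_S'(t)\to\sin t$ uniformly on compact sets.

Fix $S$ so that the error on $[-M_1,M_1]$ is at most $\eta_1/2$. Now replace the weight by finitely many atoms of equal mass placed at its quantiles. Since $\varphi'$ is Lipschitz, sufficiently many atoms change the derivative by at most $\min\{1,\eta_1/2\}$, uniformly on $\R$. This proves Lemma~\ref{lem:sat} with $B=1+2\|\varphi'\|_{L^1}/\rho$.

{\bf The loss $\varphi_\nu$.} Put $\omega=(8(\nu-1)J)^{-1/2}$. Direct computation gives the identities
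\begin{align*}
\varphi_\nu(t)+\varphi_\nu(-t)+\varphi_\nu(t+\tfrac\pi2)+\varphi_\nu(t-\tfrac\pi2)&=4t^2+\mathrm{const},\\
\varphi_\nu(t/2)+J\big[\varphi_\nu(\omega t+\tfrac\pi2)+\varphi_\nu(\omega t-\tfrac\pi2)\big]&=\tfrac\nu2\big(\chi(t)-\cos t\big)+\mathrm{const},
\end{align*}
where
\[
\chi(t)=\frac{t^2-\omega^{-2}\sin^2\omega t}{2(\nu-1)},\qquad\chi''(t)=\frac{1-\cos2\omega t}{\nu-1}\in\Big[0,\frac{2\omega^2t^2}{\nu-1}\Big].
\]
Thus $\chi$ is convex and non-negative, with $\chi(t)=O(t^4/J)$ and $|\chi'(t)|=O(|t|^3/J)$.

Take $w=12\sigma/(\nu s)$. Apply the second identity to each $t_{ji}=(Z_jU_jx)_i-\theta_{ji}$, and the first to each coordinate of $(Hx-c_0)/\sqrt{8w}$. This represents $f_0+K$ in the form \eqref{eq:problem}, with
\[
K(x)=\frac{6\sigma}s\sum_{j,i}\chi(t_{ji}),
\]
and it proves (ii). For $\|x\|\le\rho$ we have $|t_{ji}|\le3\sqrt{2s}\,\rho+2\pi$, which gives (iii). Finally,
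\[
wA^\top A=w\Big(\frac14+2J\omega^2\Big)\sum_jU_j^\top Z_j^\top Z_jU_j+\frac12H^\top H\preceq\Big(\frac{54}{\nu-1}+2\Big)I .
\]
Since $\varphi_\nu'$ is $(2+2\nu)$-Lipschitz, (i) holds with $L_0=1+(2+2\nu)\big(2+54/(\nu-1)\big)$.

\end{document}
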